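# Convergence of Imitation without Symmetric Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite population of imitators who need not observe each other equally often. Under symmetric sampling, every improving rule with imitation rate $1/(t+2)$ is known to select the action with the highest expected payoff almost surely. We show that symmetry can be dropped if there are at most three actions. With more actions, it can be dropped exactly for the rules that are affine in each of the two observed payoffs separately. Every other improving rule, including the proportional imitation rule of Schlag (1998), can keep the average probability of the best of four actions arbitrarily low forever. This happens with independent and identically distributed payoffs, on a slowly changing network that is fixed in advance and in which everybody observes everybody.

*Keywords:* Imitation, social learning, directed network, improving rule, stochastic approximation.

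## 1 Introduction

The case for imitation usually rests on a cancellation. Suppose that two individuals observe each other equally often, and that a switch to the better of their actions is more likely than the opposite switch. Then the best action gains ground in expectation. Schlag (1998) characterizes the rules with this property, called improving, and singles out the proportional imitation rule. Oyarzun and Ruf (2014a,b) turn the cancellation into almost sure convergence in finite populations. They allow the sampling probabilities to change over time, but they require symmetry and regard it as difficult to remove. This paper asks which rules need it.

Without symmetry, the gross amount of switching matters as well as the net amount. Theorem 3.1 shows that this is harmless in two cases: if there are at most three actions, and if the rule is affine in each payoff separately. In both cases the population converges almost surely, with a polynomial exponent that does not depend on the network. Theorem 3.2 shows that every other improving rule fails with four actions, and that smaller step-sizes do not help. Together, the theorems characterize the rules that can be trusted under arbitrary sampling. We also obtain the characterization for payoffs that are correlated across individuals.

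**Related literature.** Besides Oyarzun and Ruf (2014a,b), the closest work is Como et al. (2021), who analyze the corresponding differential equation with constant weights and general population games. They describe its rest points on directed networks, but their global convergence theorem requires an undirected network. Aletti et al. (2022) study reinforcement on directed networks, with linear dynamics and no payoffs. In Mertikopoulos and Viossat (2022), dominated strategies survive because imitation favors rare or frequent strategies; the sampling in our counterexample ignores both actions and payoffs. Lamberton et al. (2004) and Lamberton and Pagès (2008) analyze the failure and the speed of a single learner. The failure they study is caused by noise, whereas ours is present in the mean dynamics.

Our proofs use the differential equation method of Benaïm (1999) and Benaïm et al. (2005). They also borrow from the theory of hyperbolic systems the ideas of invariant regions (Chueh et al. (1977)) and of Riemann invariants with flat level sets (Rhee et al. (1970), Temple (1983)).

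## 2 General framework

We use the model of Oyarzun and Ruf (2014b, Section B.3), with a common rule and one observed individual per period.

**(a) Environment.** The population $W$ and the action set $A$ are finite, with at least two elements each. Payoffs lie in $[0,1]$ and are independent across periods and individuals. Action $a$ has payoff distribution $Q_a$ and mean $\mu_a$. We assume that the means are distinct, write $*$ for the best action, and set $d_a:=\mu_*-\mu_a$.

**(b) Sampling.** At time $t+1$, individual $i$ draws an action from $\sigma^i_t\in\Delta(A)$. She observes the action and payoff of one other individual, who is $j$ with probability $\rho_t(i,j)$. The matrix $\rho_t$ may depend on the history up to time $t$. Given this history, all choices, all samples, and the payoff profile are independent.

Sampling is *connected* if, for some $\xi>0$, we always have $\rho_t(i,j)\ge\xi$ on the edges of a fixed strongly connected directed graph. It is *observable* if the complete graph can be used, and *symmetric* if every $\rho_t$ is symmetric.

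**(c) Behavioral rule.** A *rule* is a measurable function $F:[0,1]^2\to[0,1]$. If $i$ obtains $x$ from action $a$ and observes payoff $y$ from action $b$, then
$$\sigma^i_{t+1}=(1-\lambda_t)\sigma^i_t+\lambda_t\zeta^i_{t+1},\qquad \zeta^i_{t+1}:=(1-F(x,y))e_a+F(x,y)e_b .$$
Here $e_a$ is a unit vector and the imitation rates $\lambda_t\in(0,1)$ are deterministic. We set $\Lambda_t:=\sum_{s<t}\lambda_s$.

The rule is *improving* if, for some $c>0$,
$$F(x,y)-F(y,x)=c(y-x)\quad\text{for all }x,y\in[0,1].$$
Equivalently, $F(x,y)=S(x,y)+\frac c2(y-x)$ with $S$ symmetric. The rule is *bi-affine* if it is affine in each argument when the other is fixed. The rules $y$, $1-x$, and $(1-x)y$ are improving and bi-affine. The proportional imitation rule $(y-x)^+$ is improving but not bi-affine.

Let $F_{ab}$ and $S_{ab}$ be the integrals of $F$ and $S$ against $Q_a\otimes Q_b$. Then
$$\mathbb E_t[\zeta^i_{t+1}]-\sigma^i_t=B\Big(\sigma^i_t,\sum_j\rho_t(i,j)\sigma^j_t\Big),\qquad B(u,v):=\sum_{a,b}u_av_bF_{ab}(e_b-e_a).\tag{2.1}$$

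**(d) Optimality.** Performance is measured by $P_t:=|W|^{-1}\sum_i\sigma^i_t(*)$, and *convergence to optimality* means $P_t\to1$.

## 3 Convergence results

### 3.1 When symmetric sampling is not needed

**Theorem 3.1.** *Let $F$ be improving, and suppose that $|A|\le3$ or that $F$ is bi-affine. If sampling is connected, $\lambda_t=1/(t+2)$, and $P_0>0$, then $P_t\to1$ almost surely. Moreover, almost surely,*
$$\limsup_{t\uparrow\infty}\frac{\log\sigma^i_t(a)}{\log t}\le-c\,d_a\quad\text{for all }i\in W\text{ and }a\in A .$$
*If $\sigma^j_0(a)>0$ for all $j$, then the limit exists and equality holds.*

The sampling probabilities may be chosen by an adversary who sees the whole history, and $P$ need not be a submartingale. For a rule such as $F(x,y)=y$, one can instead follow the individual who is least likely to choose $*$. In general, even her probability may drift downwards. The proof therefore constructs a family of tilted half-spaces of the simplex that the mean dynamics cannot leave.

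### 3.2 When symmetric sampling is needed

**Theorem 3.2.** *Let $F$ be improving but not bi-affine, and let $\bar p>0$. There exist four actions with finitely supported payoffs, a finite population, and a periodic, piecewise constant family $\{\varrho(s)\}_{s\ge0}$ of sampling matrices with positive off-diagonal entries, such that the following holds. Suppose that $\sum_t\lambda_t=\infty$, $\sum_t\lambda_t^2<\infty$, and $\rho_t=\varrho(\Lambda_t)$. Then the event*
$$\Big\{\limsup_{t\uparrow\infty}P_t\le\bar p\Big\}$$

1. *has positive probability whenever every $\sigma_0^i$ has full support;*
2. *has probability at least $1-C\sum_t\lambda_t^2$ for all $\sigma_0$ in a non-empty open set, where neither this set nor $C$ depends on $\lambda$.*

With $\lambda_t=1/(t+2)$, the network changes only $O(\log t)$ times up to time $t$. Part 2 shows that caution, which secures optimality with high probability under symmetric sampling, here makes failure nearly certain.

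The mechanism is as follows. Under a rule that is not bi-affine, gross switching depends on the riskiness of the actions. When expected payoffs are nearly equal, an individual approaches the one she observes along three coordinates, at three different speeds. By taking turns at observing each other, a group can therefore splice together coordinates of different members.

Two individuals who choose the best action with probability of order $p$ can be spliced into one who chooses it with probability of order $p^2$. A spell of payoff-driven selection multiplies this probability only by a constant. If the four actions, listed by riskiness, have payoff ranks $2,4,1,3$, that spell also restores the differences that the next splicing requires.

### 3.3 Robust rules

Call a rule *robust* if, with $\lambda_t=1/(t+2)$ and $P_0>0$, it yields $P_t\to1$ almost surely for every population, environment, and observable sampling process.

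**Corollary 3.1.** *A rule is robust if and only if*
$$F(x,y)=\beta_0+\beta_1x+\beta_2y+\gamma xy\quad\text{with }\beta_2>\beta_1 .\tag{3.1}$$

Robustness costs nothing in the exponent of Theorem 3.1. Every improving rule has $c=F(0,1)-F(1,0)\le1$. Among those with $c=1$, the proportional imitation rule switches least. Among the robust ones with $c=1$, the rule that switches least is $(1-x)y$.

Under symmetric sampling, Oyarzun and Ruf (2014b) also allow payoffs to be correlated across individuals. For the next result, payoff profiles are independent and identically distributed over time, with marginals $Q_a$, and are otherwise arbitrary.

**Proposition 3.1.** *A rule is robust in this larger class of environments if and only if (3.1) holds with $\gamma=0$. Moreover, if an improving rule is not of the form $f_1(x)+f_2(y)$, then there is such an environment, with two actions, three individuals, and constant observable sampling, in which $\lambda_t=1/(t+2)$ and $P_0<1$ imply $P_t\to0$ almost surely.*

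One case remains open. We do not know whether an improving rule can fail when there are at least four actions, payoffs are independent, and sampling is constant. By Theorem 1 in Como et al. (2021), the mean dynamics then have no rest point at which different actions coexist.

## 4 Proofs

Throughout, $|\cdot|$ is the $\ell^1$ norm. The *interpolated process* is the piecewise linear path that takes the value $\sigma_t$ at time $\Lambda_t$. We also use the martingale
$$N_t:=\sum_{s<t}\lambda_s(\zeta_{s+1}-\mathbb E_s[\zeta_{s+1}]),$$
which converges almost surely if $\sum_t\lambda_t^2<\infty$.

### 4.1 Proof of Theorem 3.1

Call $\ell\in\mathbb R^A$ a *barrier* if $\ell\cdot B(u,v)>0$ for all $u,v\in\Delta(A)$ with $\ell\cdot u=0\le\ell\cdot v$.

**Lemma 4.1.** *Let $F$ be improving, and suppose that $|A|\le3$ or that $F$ is bi-affine. There is a continuous path $\{\ell^r\}_{r\in[0,1]}$ with $\ell^0=e_*$, $\ell^1\le0$, and $\ell^1\ne0$, such that $\ell^r$ is a barrier for all $r\in(0,1)$.*

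*Proof.* We give two constructions and then show that one of them always applies.

*First construction.* Suppose that there are weights $\omega_a>0$, for $a\neq*$, such that
$$|\omega_b(S_{*a}-S_{ab})-\omega_a(S_{*b}-S_{ab})|<\tfrac c2(\omega_ad_a+\omega_bd_b)\quad\text{for all }a,b\ne*.\tag{4.1}$$
Normalize so that $\max_a\omega_a=1$. For $r\in(0,1)$, put $p_a:=r\omega_a$, $\ell_*:=1$, and $\ell_a:=-p_a/(1-p_a)$.

The set $\{u\in\Delta(A):\ell\cdot u=0\}$ is the convex hull of the points $X_a:=p_ae_*+(1-p_a)e_a$. Adding $e_*$ to these points generates the set where $\ell\cdot u\ge0$. Direct computation gives $\ell\cdot B(X_a,e_*)=F_{a*}\ge cd_a>0$ and
$$\begin{aligned}\ell\cdot B(X_a,X_b)&=p_b(F_{a*}-F_{ab})-p_a(F_{*b}-F_{ab})\\&=r\big[\omega_b(S_{*a}-S_{ab})-\omega_a(S_{*b}-S_{ab})+\tfrac c2(\omega_ad_a+\omega_bd_b)\big]>0 .\end{aligned}$$
By bilinearity, $\ell$ is a barrier. The path $\ell^r:=(1-r)\ell$ has the required limits at $0$ and $1$.

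*Second construction.* Suppose that there are non-zero numbers $m_a$, of both signs and strictly ordered like the $\mu_a$, and constants $\alpha,\gamma$ such that $S'_{ab}:=\alpha+\gamma m_am_b$ satisfies
$$|S'_{ab}-S_{ab}|<\tfrac c2|\mu_a-\mu_b|\quad\text{for all }a\ne b.\tag{4.2}$$
Since $F\ge0$, we have $S_{ab}\ge\frac c2|\mu_a-\mu_b|$. Hence $S'_{ab}>0$ for $a\neq b$, and $F_{ab}-S'_{ab}$ has the sign of $\mu_b-\mu_a$.

For $q\in(1/\min_a m_a,\,1/\max_a m_a)$, put $\ell_a:=m_a/(1-qm_a)$. These numbers are non-zero and ordered like the $\mu_a$. They satisfy $m_am_b(\ell_b-\ell_a)=\ell_a\ell_b(m_b-m_a)$. Thus, if $\ell\cdot u=0$, then
$$\sum_{a,b}u_av_bS'_{ab}(\ell_b-\ell_a)=\Big(\alpha-\gamma\sum_au_a\ell_am_a\Big)\,\ell\cdot v .$$
Taking $v=e_*$ shows that the factor in parentheses is non-negative. Therefore, if also $\ell\cdot v\ge0$, then
$$\ell\cdot B(u,v)\ge\sum_{a\ne b}u_av_b(F_{ab}-S'_{ab})(\ell_b-\ell_a)>0 .$$
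The last inequality is strict because $u$ is not a vertex. The vector $\ell/|\ell|$ tends to $e_*$ at the right end of the range of $q$. At the left end it tends to $-e_b$, where $b$ is the worst action. Reparametrizing gives the path.

*Bi-affine rules.* Write $S(x,y)=\alpha_0+\beta(x+y)+\gamma xy$ and $\phi_a:=\beta+\gamma\mu_a$, so that $S_{*a}-S_{ab}=\phi_ad_b$. If the $\phi_a$ are all non-negative or all non-positive, take $\omega_a:=(|\phi_a|+c/2)/d_a$. The left side of (4.1) is then $\frac c2|\phi_a-\phi_b|$, so (4.1) holds.

Otherwise $\gamma\ne0$, the numbers $m_a:=\mu_a+\beta/\gamma$ take both signs, and $S_{ab}=\alpha_0-\beta^2/\gamma+\gamma m_am_b$. If some $m_a$ vanishes, we add a small constant to all of them, which preserves (4.2).

*At most three actions.* With two actions, (4.1) is trivial. Let $\mu_1>\mu_2>\mu_3$. If $(S_{12}-S_{23})(S_{13}-S_{23})\ge0$, take $\omega_a:=|S_{1a}-S_{23}|+\eta$. The left side of (4.1) is at most $\eta|S_{12}-S_{13}|$, so (4.1) holds for small $\eta>0$.

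Otherwise $S_{23}$ lies strictly between $S_{12}$ and $S_{13}$. Choose $\alpha$ strictly between $S_{12}$ and $S_{23}$, and set
$$m_1:=1,\quad m_2:=\frac{S_{23}-\alpha}{S_{13}-\alpha},\quad m_3:=\frac{S_{23}-\alpha}{S_{12}-\alpha},\quad\gamma:=\frac{(S_{12}-\alpha)(S_{13}-\alpha)}{S_{23}-\alpha}.$$
Then $m_1>m_2>0>m_3$ and $S'_{ab}=S_{ab}$ for $a\ne b$. □

Let $\mathcal R$ be the compact convex set of sampling matrices whose entries are at least $\xi$ on the given graph. A *trajectory* is a Lipschitz path $u:[0,\infty)\to\Delta(A)^W$ such that
$$\dot u^i_s=B\Big(u^i_s,\sum_j\varrho_s(i,j)u^j_s\Big)\tag{4.3}$$
almost everywhere, for some measurable $\mathcal R$-valued function $\varrho$. A *limit path* of a Lipschitz path $u$ is a locally uniform limit of shifts $u_{s_n+\cdot}$ with $s_n\to\infty$. Limit paths of trajectories are trajectories, because (4.3) is linear in $\varrho$ and the shifts of $\varrho$ have a weak\* convergent subsequence.

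Let $D(u):=\max_{i,j}|u^i-u^j|$. A path *agrees on average* if $T^{-1}\int_0^TD(u_s)\,ds\to0$.

**Lemma 4.2.** *(i) A Lipschitz path agrees on average if all its limit paths do. (ii) Under the assumptions of Lemma 4.1, every trajectory agrees on average.*

*Proof.* (i) Fix $\eta>0$. Each limit path $v$ has a time $T_v\ge1$ with $\int_0^{T_v}D(v_s)\,ds<\eta T_v$. This is an open condition, and the set of limit paths is compact. Hence every sufficiently late shift of the path satisfies one of finitely many such conditions. Cutting the time axis into the corresponding blocks shows that the upper limit of the average is at most $\eta$.

(ii) We use induction on $|A|$. The case of one action is trivial, and the assumptions pass to subsets of $A$. An action that nobody uses at time $0$ stays unused, by Gronwall's inequality. So we may assume that somebody uses $*$ at time $0$.

Then $u^i_s(*)>0$ for all $i$ and $s>0$. Indeed, positivity persists because $\dot u^i(*)\ge-u^i(*)$. It spreads along each edge $(i,j)$ because $\dot u^i(*)\ge\xi u^j(*)\min_{b\ne*}F_{b*}$ while $u^i(*)=0$.

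Set $M^r(s):=\min_i\ell^r\cdot u^i_s$ and $f(r):=\liminf_{s\uparrow\infty}M^r(s)$. The function $f$ is continuous on $[0,1]$. Fix $r\in(0,1)$. By compactness, there is $\eta>0$ such that $\ell^r\cdot B(u,v)\ge\eta$ whenever $|\ell^r\cdot u|\le\eta$ and $\ell^r\cdot v\ge-\eta$. Thus $\dot M^r\ge\eta$ almost everywhere on $\{|M^r|\le\eta\}$. Consequently, $f(r)\ge\eta$ as soon as $M^r$ exceeds $-\eta$ at some time.

It follows that $f$ has no zero in $(0,1)$. It is positive for small $r>0$, since then $M^r(1)>0$. Hence $f(1)\ge0$. If $\ell^1_a<0$, this forces $u^i_s(a)\to0$ for all $i$. Every limit path is therefore a trajectory with fewer actions, and (i) completes the induction. □

*Proof of Theorem 3.1.* Since $N$ converges and $\lambda_t\to0$, the weak\* argument above shows that, almost surely, every limit path of the interpolated process is a trajectory. With $D_t:=D(\sigma_t)$, Lemma 4.2 gives
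$$\sum_{s<t}\frac{D_s}{s+1}=o(\log t).\tag{4.4}$$

Fix $a\in A$ and put $Y^i_t:=(t+1)\sigma^i_t(a)$. Its increment is $\zeta^i_{t+1}(a)\in[0,1]$, with conditional mean
$$\sum_j\rho_t(i,j)\Big[\sigma^i_t(a)\Big(1-\sum_b\sigma^j_t(b)F_{ab}\Big)+\sigma^j_t(a)\sum_b\sigma^i_t(b)F_{ba}\Big].$$
Let $\bar\mu_t:=|W|^{-1}\sum_{i,b}\sigma^i_t(b)\mu_b$ and $k_t:=1+c(\mu_a-\bar\mu_t)\in[0,2]$. The coefficients of $\sigma^i_t(a)$ and $\sigma^j_t(a)$ in the bracket are non-negative, and their sum is within $2D_t$ of $k_t$. Hence
$$\frac{(k_t-2D_t)^+}{t+1}\min_jY^j_t\le\mathbb E_t[\zeta^i_{t+1}(a)]\le\frac{k_t+2D_t}{t+1}\max_jY^j_t.\tag{4.5}$$

Let $\widehat Y^i_t:=Y^i_0+\sum_{s<t}\mathbb E_s[\zeta^i_{s+1}(a)]$. By the conditional Borel–Cantelli lemma for variables in $[0,1]$ (Freedman (1973)), almost surely either $Y^i$ and $\widehat Y^i$ are both bounded, or both diverge and their ratio tends to one. So for every $\eta>0$ there is a finite random $K>0$ with $Y^i_t\le(1+\eta)(\widehat Y^i_t+K)$ for all $i,t$. By (4.5), $\max_i\widehat Y^i_t+K$ grows in each step by a factor of at most $1+(1+\eta)(k_t+2D_t)/(t+1)$. Using (4.4) and letting $\eta\downarrow0$, we obtain
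$$\log\sigma^i_t(a)\le c\sum_{s<t}\frac{\mu_a-\bar\mu_s}{s+1}+o(\log t).\tag{4.6}$$

Equality holds in (4.6) if all $Y^j$ are eventually positive. To see this, suppose first that $\sum_t(k_t-2D_t)^+/(t+1)$ converges. Then $\sum_{s<t}k_s/(s+1)=o(\log t)$, and it suffices that $Y^i$ is non-decreasing. If the series diverges, then all $\widehat Y^j$ diverge. Hence $\min_j\widehat Y^j_t$ eventually grows by factors of at least $1+(1-\eta)(k_t-2D_t)^+/(t+1)$, which gives the lower bound.

For $a=*$, all $Y^j$ do become positive. Indeed, if $(i,j)$ is an edge and $Y^j_t>0=Y^i_t$, then the expected increment of $Y^i$ is at least $\xi Y^j_t\min_{b\neq*}F_{b*}/(t+1)$, which is not summable. Subtracting the equality for $*$ from (4.6) yields
$$\log\frac{\sigma^i_t(a)}{\sigma^i_t(*)}\le-c\,d_a\log t+o(\log t),$$
with equality if all $\sigma^j_0(a)$ are positive. Thus $\sigma^i_t(*)\to1$, and the remaining claims follow. □

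### 4.2 Proof of Theorem 3.2

We first construct the environment. Extend $S$ bilinearly to finitely supported signed measures. Since $F$ is not bi-affine, there are $x\in(0,1)$, $y\in[0,1]$, and a choice of sign in
$$\nu:=\pm\big(\delta_x-(1-x)\delta_0-x\delta_1\big)$$
such that $S(\nu,\delta_y)>0$. The measure $\nu$ has zero mass and zero mean. Choose a distribution $Q$ with support $\{0,x,y,1\}$, so concentrated on $y$ that $\beta:=S(\nu,Q)>0$. Put $\alpha:=S(Q,Q)$ and $\gamma:=S(\nu,\nu)$. Since $S\geq 0$ and $S(0,1)\ge c/2$, we have $\alpha>0$. Define
$$\Sigma(\theta,\theta'):=S(Q+\theta\nu,Q+\theta'\nu)=\alpha+\beta(\theta+\theta')+\gamma\theta\theta' .$$

Choose $\theta_1<\theta_2<\theta_3<\theta_4$ so close to zero that, for all $\theta,\theta'\in[\theta_1,\theta_4]$, the measure $Q+\theta\nu$ is positive on $\{0,x,y,1\}$, $\Sigma(\theta,\theta')>0$, and $\beta+\gamma\theta>0$. For small $\varepsilon>0$, let
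$$Q_a:=Q+\theta_a\nu+\varepsilon n_a(\delta_1-\delta_0),\qquad(n_1,n_2,n_3,n_4):=(1,3,0,2).$$
Then $\mu_a-\mu_b=\varepsilon(n_a-n_b)$, and the best action is $2$. We write $B_0$ for the map $B$ at $\varepsilon=0$, whose coefficients are $\Sigma(\theta_a,\theta_b)$.

Next we introduce coordinates on the open simplex $\Delta^\circ$. The function $s(\theta):=\theta/(\beta+\gamma\theta)$ is increasing. Put $s_a:=s(\theta_a)$, and define $\psi$ by $\psi(s(\theta)):=s(\theta)(\alpha+\beta\theta)$. Expanding both sides shows that
$$\psi(s(\theta))-\psi(s(\theta'))=\Sigma(\theta,\theta')\big(s(\theta)-s(\theta')\big).\tag{4.7}$$

For $u\in\Delta^\circ$, the function $H(u,r):=\sum_au_a/(s_a-r)$ increases from $-\infty$ to $\infty$ on each interval $(s_k,s_{k+1})$. Let $r_k(u)$ be its zero there, for $k=1,2,3$. These zeros are the roots of the monic cubic $\sum_au_a\prod_{b\ne a}(r-s_b)$, and hence
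$$u_a=\frac{\prod_k(s_a-r_k(u))}{\prod_{b\ne a}(s_a-s_b)}.\tag{4.8}$$
Conversely, any roots in these intervals define a point of $\Delta^\circ$ through (4.8). So $(r_1,r_2,r_3)$ is a homeomorphism from $\Delta^\circ$ onto an open box.

Let $E(u,v)$ be the value at time one of the solution of $\dot z=B_0(z,v)$ with $z_0=u$.

**Lemma 4.3.** *There are continuous functions $p_k:\Delta^\circ\times\Delta^\circ\to(0,1)$ such that*
$$r_k(E(u,v))=p_k(u,v)\,r_k(u)+(1-p_k(u,v))\,r_k(v).$$
*For each $u$, the three numbers $p_k(u,u)$ are distinct.*

*Proof.* Put $G(u,r):=\sum_au_a\psi(s_a)/(s_a-r)$. By (4.7),
$$H(B_0(z,v),r)=G(z,r)H(v,r)-H(z,r)G(v,r).$$
The solution $z$ stays in $\Delta^\circ$. Differentiating $H(z,r_k(z))=0$ along it and using $H(v,r_k(v))=0$ gives
$$\frac{d}{dt}r_k(z)=\kappa_k(z,v)\big(r_k(v)-r_k(z)\big),$$
where
$$\kappa_k(z,v):=G(z,r_k(z))\,\frac{\sum_av_a(s_a-r_k(z))^{-1}(s_a-r_k(v))^{-1}}{\sum_az_a(s_a-r_k(z))^{-2}} .$$
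The fraction is positive and equals one if $z=v$. Write $r_k(z)=s(\theta)$. Subtracting $\psi(r_k(z))H(z,r_k(z))=0$ and using (4.7), we find $G(z,r_k(z))=\sum_az_a\Sigma(\theta_a,\theta)$. This is positive and strictly increasing in $\theta$. Since $B_0(u,u)=0$, the functions $p_k:=\exp(-\int_0^1\kappa_k(z_t,v)\,dt)$ have the stated properties. □

A *program* is a map $(\Delta^\circ)^n\to\Delta^\circ$ built from its arguments by finitely many applications of $E$ and of convex combinations with fixed weights. A map is *attainable* at a point if it is a uniform limit of programs on a neighborhood of that point. Attainability is preserved under composition, by uniform continuity on compact neighborhoods.

Let $[u,v,w]$ denote the point with coordinates $r_1(u)$, $r_2(v)$, $r_3(w)$.

**Lemma 4.4.** *The map $(u,v,w)\mapsto[u,v,w]$ is attainable at every point.*

*Proof.* Fix $k$, and let $R(u,v)$ be $v$ with its $k$th coordinate replaced by that of $u$. The bracket is a composition of two maps of this kind, so it suffices to treat $R$.

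By Lemma 4.3, every point lies in an open coordinate box $\mathcal Q$ such that $p_1,p_2,p_3$ map $\mathcal Q^2$ into disjoint closed intervals $J_1,J_2,J_3$. Call such a box *small*. Note that $E(\mathcal Q^2)\subset\mathcal Q$. On a small box we adapt de Casteljau's scheme for Bernstein polynomials.

Let $u,v\in\mathcal Q$ and $n\in\mathbb N$. For $0\le j\le n$, set $z_{n,j}:=u$ if $j/n$ is closer to $J_k$ than to the other two intervals, and $z_{n,j}:=v$ otherwise. Then set
$$z_{m,j}:=E(z_{m+1,j+1},z_{m+1,j})\quad\text{for }0\le j\le m<n .$$
The result $z_{0,0}$ is a program in $(u,v)$. By Lemma 4.3, $r_l(z_{0,0})$ is the expectation of $r_l(z_{n,Z})$, where $Z$ is a sum of $n$ indicators whose conditional success probabilities lie in $J_l$. The compensator of $Z$ lies in $nJ_l$, and the difference between $Z$ and its compensator has variance at most $n$. Chebyshev's inequality shows that $z_{0,0}\to R(u,v)$ uniformly on $\mathcal Q^2$.

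Now take any pair $(u,v)$. Put $y_j:=(1-j/n)u+(j/n)v$ and $y_{j,l}:=R(y_j,y_l)$. Then
$$y_{j,j}=y_j,\qquad y_{j,l}=R(y_{j,l-1},y_{j+1,l})\quad\text{for }j<l,\qquad y_{0,n}=R(u,v).$$
All these points lie in a compact coordinate box that does not depend on $n$. The two arguments in the recursion become uniformly close as $n$ grows. By Lebesgue's covering lemma, they lie in a common small box when $n$ is large. Induction on $l-j$ shows that each $y_{j,l}$ is attainable at $(u,v)$. □

For $K>1$, define $\Phi(u)_a:=K^{n_a}u_a/\sum_bK^{n_b}u_b$. This is the flow of the replicator dynamics with payoffs $n_a$ over time $\log K$. It acts on triples componentwise. For $\eta\in[0,1]$, put
$$\Psi_\eta(u,v,w):=(1-\eta)\big(u,\,[w,v,v],\,[w,v,u]\big)+\eta\,(m,m,m),\qquad m:=\frac{u+v+w}3 .$$

**Lemma 4.5.** *For large $K$ and all sufficiently small $\eta>0$, the map $\Phi\circ\Psi_\eta$ has a fixed point $z^\eta=(u^\eta,v^\eta,w^\eta)\in(\Delta^\circ)^3$, near which it is a contraction in some norm. Moreover, $v^\eta_2\to0$ as $\eta\downarrow0$.*

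*Proof.* The cubic of a vertex $e_a$ has the simple roots $s_b$, $b\ne a$. Hence the $r_k$ extend analytically to a neighborhood of each vertex in the affine hull of the simplex. By (4.8), on that neighborhood the distance from $s_b$ to the nearby root is comparable to $|u_b|$.

Let $\tilde v$ and $\tilde w$ be given by (4.8) with roots $(s_2,s_2,s_3)$ and $(s_2,s_2,s_4)$. They are probability vectors with supports $\{1,4\}$ and $\{1,3\}$. Since $n_4>n_1>n_3$, we have $\Phi(\tilde v)\to e_4$ and $\Phi(\tilde w)\to e_1$ as $K\uparrow\infty$. So for large $K$, the map $\Phi\circ\Psi_\eta$ extends analytically in $(z,\eta)$ to a neighborhood of $(z^0,0)$, where
$$z^0:=(e_2,\Phi(\tilde v),\Phi(\tilde w)).$$

The map $\Psi_0$ depends on $(u,v,w)$ only through the six numbers
$$y:=\big(r_1(u)-s_1,\ r_2(u)-s_3,\ r_3(u)-s_4,\ r_1(w)-s_2,\ r_2(v)-s_2,\ r_3(v)-s_3\big).$$
They vanish at $z^0$, so $z^0$ is a fixed point of $\Phi\circ\Psi_0$. Let $y'$ denote the same numbers after an application of $\Phi\circ\Psi_0$. As $y\to0$, formula (4.8) gives the following bounds, with constants independent of $K$.

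- Since action $2$ is best, $y'_1,y'_2,y'_3=O(|y|/K)$.
- Both brackets give action $2$ weight $O(|y_4y_5|)$. Hence $y'_4,y'_5=O(K^3|y|^2)$.
- The point $[w,v,v]$ gives action $3$ weight $O(|y_6|)$, and its weight on action $4$ is bounded away from zero. Hence $y'_6=O(|y|/K^2)$.

For large $K$, the derivative of $y\mapsto y'$ at zero therefore has spectral radius below one. The derivative of $\Phi\circ\Psi_0$ at $z^0$ has the same non-zero eigenvalues. Hence, in a suitable norm and for all small $\eta$, the map $\Phi\circ\Psi_\eta$ is a contraction of a small closed ball around $z^0$ into itself. Its fixed point $z^\eta$ tends to $z^0$, which gives $v_2^\eta\to0$.

By continuity, $\Psi_0$ maps the triples of probability vectors in this ball to triples of probability vectors. The vector $m$ has full support on the ball, because the supports of the components of $z^0$ cover all four actions. So for $\eta>0$, the map $\Phi\circ\Psi_\eta$ sends these triples into $(\Delta^\circ)^3$, and $z^\eta$ lies there. □

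*Proof of Theorem 3.2.* We design a sampling schedule that approximately carries out $\Phi\circ\Psi_\eta$ once per period, and then control the noise.

*Step 1: Preliminary choices.* Let $\underline S:=\frac12\min_{a,b}\Sigma(\theta_a,\theta_b)\in(0,\frac12]$. For small $\varepsilon\geq0$, all $F_{ab}$ and $S_{ab}$ are at least $\underline S$. In particular,
$$B(u,v)_2\le v_2-\underline S\,u_2.\tag{4.9}$$
Let $B_S$ be defined like $B$, with $S_{ab}$ in place of $F_{ab}$. It is antisymmetric, so $B_S(u,v)=B_S(u-v,v)$. If the entries of $h$ sum to zero, then $B_S(h,v)=-\underline Sh+B_{S-\underline S}(h,v)$. The last term is the forward generator of a Markov chain applied to $h$. Therefore, even if $v$ varies over time,
$$\dot h=B_S(h,v)\quad\text{implies}\quad|h_t|\le e^{-\underline St}|h_0|.\tag{4.10}$$

Put $p':=\underline S^2\bar p/4$. By Lemmas 4.4 and 4.5, we can fix $K$, $\eta$, a closed ball $\mathcal N\subset(\Delta^\circ)^3$ around $z^\eta$, and a triple of programs $\widetilde\Psi$ such that
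$$\Phi(\widetilde\Psi(\mathcal N))\subset\operatorname{int}\mathcal N,\qquad v_2<p'\ \text{ for all }(u,v,w)\in\mathcal N .$$
Since $\Phi$ never lowers the probability of action $2$, the second component of $\widetilde\Psi$ also gives that action probability below $p'$ on $\mathcal N$.

*Step 2: The first stage of a period.* We arrange individuals in couples. There are three *main* couples, and one auxiliary couple for each operation and each output of $\widetilde\Psi$. A couple is *idle* when the partners observe each other.

Consider (4.3) with $\varepsilon=0$ and equal partners. An idle couple does not move. A couple *loads* a convex combination of the states of other, idle couples by observing them with the corresponding weights for a long time. By (4.10), the error can be made arbitrarily small, uniformly in the initial state. A couple computes $E(u,v)$ by loading $u$ and then observing a couple in state $v$ for one unit of time.

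In the first stage, the auxiliary couples perform the operations of $\widetilde\Psi$ one at a time, while all other couples are idle. The main couples then load the outputs. Fix the loading times so long that every initial state $z\in\mathcal N$ of the main couples leads to a state $z'$ with $\Phi(z')\in\operatorname{int}\mathcal N$, and so that the vector loaded by the second main couple gives action $2$ probability below $p'$. By (4.9), this couple's probability of action $2$ stays below $p'/\underline S$ throughout the stage.

*Step 3: The second stage.* Now let $\varepsilon>0$, and leave all couples idle for time $(\log K)/(c\varepsilon)$. For partners $u,v$, the difference $h=u-v$ and the average $\bar u$ satisfy
$$\dot h=2B_S(h,v),\qquad\dot{\bar u}_a=\frac{c\varepsilon}2\big[v_a(n_a-n\cdot u)+u_a(n_a-n\cdot v)\big].$$
The second expression equals $c\varepsilon[\bar u_a(n_a-n\cdot\bar u)+O(|h|)]$. By (4.10) and Gronwall's inequality, the final states of both partners converge to $\Phi$ of their initial average as $\varepsilon\downarrow0$, uniformly in the initial states. Also, $\bar u_2$ is non-decreasing.

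*Step 4: A trapping set.* Let $\mathcal T$ consist of the configurations in which partners differ by at most $\iota$ and the averages of the main couples form a point of $\mathcal N$. As $\varepsilon\downarrow0$, the flow over a whole period converges uniformly to a continuous map whose values have equal partners. By Step 2 and compactness, this limit maps $\mathcal T$ into its interior, relative to the configuration space, if $\iota>0$ is small. The same then holds for the flow itself when $\varepsilon>0$ is small.

For small $\iota$ and $\varepsilon$, the bound $p'/\underline S$ of Step 2 remains valid during the first stage. During the second stage, the average probability of action $2$ in the second main couple is non-decreasing and ends below $p'$. So each partner stays below $2p'\le p'/\underline S$. Fix such $\iota$ and $\varepsilon$, with the period $L$ so long that $e^{-\underline SL}<\bar p/4$.

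Add *followers*, who always observe one member of the second main couple, and leave their states unrestricted in $\mathcal T$. By (4.9), from time $L$ on they choose action $2$ with probability at most $e^{-\underline SL}+p'/\underline S^2<\bar p/2$. Take so many followers that the couples form less than a fraction $\bar p/2$ of the population. We obtain:

> ($\dagger$) Every solution of (4.3) starting in $\mathcal T$ is in the interior of $\mathcal T$ at time $L$, and its performance is below $\bar p$ on $[L,2L]$.

Since $\mathcal T$ is compact, ($\dagger$) persists if we mix the schedule with a sufficiently small weight of uniform sampling. This defines $\varrho$.

*Step 5: The stochastic process.* Suppose that
$$\lambda_t\le\epsilon_0\quad\text{and}\quad|N_t-N_{t_0}|\le\epsilon_0\qquad\text{for all }t\ge t_0.\tag{4.11}$$
On each interval $[kL,(k+2)L]$ with $kL\ge\Lambda_{t_0}$, Gronwall's inequality keeps the interpolated process within $O(\epsilon_0)$ of the solution of (4.3) with the same initial value. Here we use that $\varrho$ has boundedly many jumps in the interval, each of which affects only one step.

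Fix $\epsilon_0$ small enough for ($\dagger$) to absorb this error. By induction on $k$, if (4.11) holds and the interpolated process is in $\mathcal T$ at one such time $kL$, then $\limsup_t P_t\le\bar p$. By Doob's inequality, the conditional probability of (4.11) given the history up to $t_0$ is at least $1-C\sum_{t\ge t_0}\lambda_t^2$. We take $C\ge\epsilon_0^{-2}$, so that this bound is trivial if some $\lambda_t$ exceeds $\epsilon_0$. With $t_0=0$, this proves part 2.

For part 1, assign the components of $z^\eta$ as targets to the main couples, and arbitrary targets to the other couples. For each target there is a sequence of actions along which the recursion $\sigma_{t+1}=(1-\lambda_t)\sigma_t+\lambda_te_{a_{t+1}}$ converges to that target, from any initial value. Indeed, almost every sequence of independent draws from the target has this property, since $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$.

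Let $t_0$ be the last index with $\Lambda_{t_0}\le kL$. With positive probability, all partners observe each other and choose their prescribed actions up to time $t_0$, in which case they follow this recursion. For large $k$, the interpolated process is then in $\mathcal T$ at time $kL$, and (4.11) has positive conditional probability. □

### 4.3 Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* The rules in (3.1) are exactly the improving bi-affine rules. By the two theorems, it remains to show that a robust rule is improving. This step is essentially due to Schlag (1998).

Let $g(x,y):=F(x,y)-F(y,x)$, extended bilinearly. Take two individuals and two actions with distributions $Q$ and $Q'$, where $Q'$ has the larger mean. The drift of $P$ is a non-negative multiple of $g(Q,Q')$. Robustness therefore requires $g(Q,Q')>0$, as otherwise $P$ is a supermartingale.

Let $Q$ have support $\{0,x,y,1\}$, let $\nu:=\delta_y-(1-y)\delta_0-y\delta_1$, and take $Q':=Q\pm\theta\nu+\varepsilon(\delta_1-\delta_0)$ with $\theta,\varepsilon>0$ small. Since $g(Q,Q)=0$, letting $\varepsilon\downarrow0$ gives $g(Q,\nu)=0$. Concentrating $Q$ on $x$ shows that $g(x,\cdot)$ is affine. By antisymmetry, $g(x,y)=c(y-x)$, and $c=g(0,1)>0$. □

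*Proof of Proposition 3.1.* We start with the second claim. There are points with $F(x,y)+F(x',y')\ne F(x,y')+F(x',y)$. Let the inferior action have the uniform distribution $Q$ on $\{0,1,x,x',y,y'\}$, and let $*$ have the distribution $Q':=Q+\varepsilon(\delta_1-\delta_0)$.

Take $W=\mathbb Z/3\mathbb Z$, $\rho(i,i+1)=2/3$, and $\rho(i,i-1)=1/3$. Let the payoff of $i$ from the inferior action and the payoff of $i+1$ from $*$ have the joint law
$$Q\otimes Q'+\theta\,(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'}),$$
and let the three pairs be independent. Choose a small $\theta\neq0$ such that the second term lowers the expectation of $F$ by some $\vartheta>0$. This number does not depend on $\varepsilon$.

Write $p_i:=\sigma^i_t(*)$. Then
$$Z_t:=\sum_i(1-p_i)p_{i+1}=\sum_ip_i(1-p_{i+1})\ge3P_t(1-P_t).$$
Let $f$ be the integral of $F$ against $Q\otimes Q'$. Adding the four kinds of switches between neighbors gives
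$$\begin{aligned}\frac{3(\mathbb E_t[P_{t+1}]-P_t)}{\lambda_t}&=Z_t\Big[\tfrac23(f-\vartheta)-\tfrac13(f-\vartheta-c\varepsilon)+\tfrac13f-\tfrac23(f-c\varepsilon)\Big]\\&=Z_t\Big(c\varepsilon-\frac\vartheta3\Big).\end{aligned}$$
For small $\varepsilon$, the average probability $U_t:=1-P_t$ of the inferior action thus satisfies $\mathbb E_t[U_{t+1}]-U_t\ge\lambda_t\kappa U_t(1-U_t)$ for a constant $\kappa>0$. Corollary 2.1 and Remark 2.1 in Oyarzun and Ruf (2014a) state that this inequality, with $\lambda_t=1/(t+2)$ and $U_0>0$, implies $U_t\to1$ almost surely.

For the first claim, Corollary 3.1 shows that (3.1) is necessary, and the second claim forces $\gamma=0$. Conversely, if $\gamma=0$, then (2.1) holds whatever the correlation. The proof of Theorem 3.1 uses the payoffs only through (2.1), so it applies unchanged. □

## References

Aletti, G., Crimaldi, I., and Ghiglietti, A. (2022). Networks of reinforced stochastic processes: Probability of asymptotic polarization and related general results. arXiv:2212.07687.

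Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348.

Chueh, K., Conley, C., and Smoller, J. (1977). Positively invariant regions for systems of nonlinear diffusion equations. *Indiana University Mathematics Journal*, 26:373–392.

Como, G., Fagnani, F., and Zino, L. (2021). Imitation dynamics in population games on community networks. *IEEE Transactions on Control of Network Systems*, 8:65–76.

Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1:910–925.

Lamberton, D. and Pagès, G. (2008). How fast is the bandit? *Stochastic Analysis and Applications*, 26:603–623.

Lamberton, D., Pagès, G., and Tarrès, P. (2004). When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14:1424–1454.

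Mertikopoulos, P. and Viossat, Y. (2022). Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.

Oyarzun, C. and Ruf, J. (2014a). Convergence in models with bounded expected relative hazard rates. *Journal of Economic Theory*, 154:229–244.

Oyarzun, C. and Ruf, J. (2014b). Online appendix to: Convergence in models with bounded expected relative hazard rates.

Rhee, H.-K., Aris, R., and Amundson, N. (1970). On the theory of multicomponent chromatography. *Philosophical Transactions of the Royal Society A*, 267:419–455.

Schlag, K. (1998). Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 78:130–156.

Temple, B. (1983). Systems of conservation laws with invariant submanifolds. *Transactions of the American Mathematical Society*, 280:781–795.
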